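\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Pass}{\mathrm{Pass}}
\newcommand{\NL}{\mathsf{NoLunch}}
\newcommand{\Lock}{\mathsf{Locked}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{There Is Almost Always a Free Lunch:\\
The pass@$k$ Price Is Unavoidable with Probability $e^{-(2\pi/3+o(1))M^{3/2}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shared-strategy model of reinforcement learning with verifiable rewards
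(RLVR), Liu showed that specialized strategies cannot raise pass@1 without
hurting some prompt. A loss on one prompt need not appear in the pass@$k$ curve.
How likely is it that the curve itself cannot be raised at every $k$? We
determine the rate. For random instances with $M$ strategies the probability is
$\exp(-(\frac{2\pi}{3}+o(1))M^{3/2})$. The constant is the same under exclusive
specialization, dominant specialization, and no specialization, although in the
first two cases every change of policy hurts a prompt. The upper bound holds for
an arbitrary instance after a small independent perturbation. We also obtain the
rate when only budgets $k\le K$ count. It stops depending on $K$ at
$\log K=\pi\sqrt M$. In the rare instances without a free lunch, the hardest
prompts tie to root-exponential precision, with a profile that we identify. The
proofs rest on an exact formula for the mean volume of a random cyclic polytope.
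That formula also solves a problem of Sylvester type: it gives the probability
that $M$ uniform points of the unit square lie on the graph of a polynomial with
nonnegative coefficients.
\end{abstract}

\section{Introduction}

Models trained by RLVR often lead their base model at pass@1 and trail it at
large sampling budgets \cite{yue}. Liu \cite{liu} explains this in a model where
a policy distributes probability over $M$ strategies shared by all prompts. If
each strategy is the only solver of some prompt, every change of policy hurts a
prompt. Under a further fine-coverage condition, the exponential tilt that models
RLVR hurts the hardest prompt, and the two pass@$k$ curves cross. Liu reads this
as saying that the base policy already lies on a frontier.

For pass@$k$ curves that reading needs a separate argument, because a curve does
not record which prompt has which success rate. Let three strategies each solve
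one prompt, with probabilities $1,\frac12,\frac1{10}$. The base policy
$(0.18,0.72,0.1)$ satisfies both of Liu's assumptions and has success rates
$(0.18,0.36,0.01)$. The policy $(0.4,0.4,0.2)$ has success rates
$(0.4,0.2,0.02)$. It hurts the second prompt, but its sorted rates are all
larger, so it is better at every $k$.

We ask how often a base policy admits no such improvement. Two guesses suggest
themselves. Ruling out rearrangements like this one imposes an ordering on $M$
numbers, which suggests $e^{-\Theta(M\log M)}$. Ruling out all improvements places
a vector in a moment space, and the classical moment space has volume
$e^{-\Theta(M^2)}$ \cite{ks}. The answer lies between them. The exponent is
$M^{3/2}$, with constant $2\pi/3$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The probability of no free lunch (Theorem \ref{thm:main}).} We give
matching upper and lower rates for specialized and unspecialized random
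instances, with or without a cap on the budget.
\item \textbf{A bound for every instance (Theorem \ref{thm:upper}).} After
independent noise is added, the upper bound holds for any success matrix and any
base policy.
\item \textbf{An exact volume (Theorem \ref{thm:volume}).} One number $V(M,K)$
controls both results. We compute it exactly and asymptotically.
\item \textbf{The exceptional instances (Theorem \ref{thm:ties}).} We describe the
hardest prompts conditionally on there being no free lunch.
\end{itemize}

\section{Model and results}

\paragraph{Setup.}
We use the model of \cite{liu}, with $M\ge2$ strategies and $N\ge M$ equally
weighted prompts. Strategy $j$ solves prompt $x$ with probability $q_{xj}$, and
$Q=(q_{xj})$ has rows $q_x$. A policy $w$ is a probability vector on the
strategies, and
\[
p_x(w)=\inner{w}{q_x},\qquad
\Pass_k(w)=1-\frac1N\sum_x\big(1-p_x(w)\big)^k .
\]
The base policy $w$ has full support, and $p_x$ means $p_x(w)$. Throughout,
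$d=M-1$. Budgets $k$ are positive integers, and the cap $K$ is a positive integer
or $\infty$.

\paragraph{Comparison objects.}
We consider two events:
\begin{align*}
\NL_K&:\ \text{no policy $w'$ has $\Pass_k(w')>\Pass_k(w)$ for all $k\le K$},\\
\Lock_K&:\ \text{every policy $w'\ne w$ has $\Pass_k(w')<\Pass_k(w)$ for some $k\le K$}.
\end{align*}
The statement that every pass@1 gain has a pass@$k$ price for some $k\le K$
follows from $\Lock_K$ and implies $\NL_K$. We bound $\Prob(\NL_K)$ from above and
$\Prob(\Lock_K)$ from below, so the treatment of ties does not matter.

For a vector $\zeta$ with entries in $[0,1]$, put
\[
\gamma_k(\zeta)=(\zeta_i^{\,k-1})_i,\qquad
Y_K(\zeta)=\overline{\operatorname{conv}}\{\gamma_k(\zeta):k\le K\},\qquad
V(M,K)=\int_{[0,1]^d}\vol Y_K(\zeta)\,\mathrm d\zeta .
\]
Our rates are expressed through
\begin{equation}\label{eq:I}
I(m,L)=
\begin{cases}
\dfrac{\pi^2m^2}{4L}+\dfrac{mL}{2}-\dfrac{L^3}{12\pi^2}, & 0<L\le\pi\sqrt m,\\[2ex]
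\dfrac{2\pi}{3}\,m^{3/2}, & \pi\sqrt m\le L\le\infty .
\end{cases}
\end{equation}

\subsection{Assumptions}

\begin{assumption}[Independent noise]\label{ass:noise}
The base policy is fixed. The entries of $Q$ are independent, with densities on
$[0,1]$ bounded by $B$.
\end{assumption}

This is the setting of smoothed analysis \cite{st}. An adversary may choose the
base policy and locate every entry of $Q$ to within $1/B$. No lower bound can
hold in this generality, since one strategy may dominate the rest. For lower
bounds we use two models in which no strategy is favored in advance.

\begin{assumption}[Balanced noise]\label{ass:bal}
The base policy is fixed. A matrix $\bar Q$ has equal column sums and satisfies
$\bar Qw=\bar p\one$. The entries $q_{xj}$ are independent and uniform on
$[\bar q_{xj}-\sigma,\bar q_{xj}+\sigma]\subseteq[0,1]$. Moreover
$N\le M^{4/3}$ and $\sigma\ge M^{-C}$ for a constant $C$.
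\end{assumption}

There are two main examples. The first is \emph{dominant specialization}. Let $w$
be uniform, assign $N/M$ prompts to each strategy, and set $\sigma=1/(8M)$. Put
$\bar q_{xj}=3/4$ if $x$ is assigned to $j$, and $\bar q_{xj}=\sigma$ otherwise.
Every realization satisfies the hypothesis of \cite[Theorem 2(b$'$)]{liu}, so
every pass@1 gain hurts a prompt.

The second is \emph{no specialization}: all entries are uniform on $[0,1]$ and $w$
is arbitrary. By Wendel's theorem \cite{wendel}, all prompts can be improved at
once with probability $2^{1-N}\sum_{i<d}\binom{N-1}{i}$. This tends to $0$ if
$N\ge3M$.

\begin{assumption}[Random exclusive specialization]\label{ass:excl}
$N=M$, $Q=\diag(q_1,\dots,q_M)$ and $w_j=v_j/\sum_iv_i$. The $q_j$ are uniform on
$[\frac12,1]$, the $v_j$ are uniform on $[1,2]$, and all are independent.
\end{assumption}

\subsection{Statements}

\begin{theorem}[The probability of no free lunch]\label{thm:main}
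Suppose Assumption \ref{ass:bal} or Assumption \ref{ass:excl} holds, and let
$M\to\infty$. Let $P_K$ denote either $\Prob(\NL_K)$ or $\Prob(\Lock_K)$.
\begin{enumerate}
\item[(a)] \emph{(All budgets.)} $\log P_\infty=-\frac{2\pi}{3}M^{3/2}+O(N\log M)$.
\item[(b)] \emph{(Capped budgets.)} If $\log K/\log M\to\infty$, then
$\log P_K=-(1+o(1))\,I(M,\log K)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[A bound for every instance]\label{thm:upper}
Under Assumption \ref{ass:noise}, for all $M$, $N$ and $K$,
\[
\Prob(\NL_K)\le(2B^2M^2N)^M\,V(M,K).
\]
\end{theorem}

For a set of budgets $\kk=\{k_1<\dots<k_M\}$, define
\begin{equation}\label{eq:W}
W(\kk)=\frac{k_1+\dots+k_M}{k_1\cdots k_M}\prod_{i<j}\frac{k_j-k_i}{k_j+k_i}.
\end{equation}
For finite $K$, let $\mathcal G(M,K)$ be the family of $M$-element subsets of
$\{1,\dots,K\}$ that are disjoint unions of $\{1\}$, of $\lfloor d/2\rfloor$
adjacent pairs $\{a,a+1\}$, and, when $M$ is even, of $\{K\}$.

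\begin{theorem}[The volume]\label{thm:volume}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Exact formula.)} For finite $K$,
$V(M,K)=\sum_{\kk\in\mathcal G(M,K)}W(\kk)$. Also
$V(M,\infty)=\lim_{K\to\infty}V(M,K)$.
\item[(b)] \emph{(Rate.)} If $M\to\infty$ and $K/M\to\infty$, then
\[
\log V(M,K)=-(1+o(1))\,I\big(M,\log(K/M)\big).
\]
Moreover $\log V(M,\infty)=-\frac{2\pi}{3}M^{3/2}+O(M\log M)$.
\item[(c)] \emph{(Random points.)} The probability that $M$ independent uniform
points of $[0,1]^2$ lie on the graph of a polynomial with nonnegative
coefficients and degree less than $K$ equals $V(M,K)/M$.
\end{enumerate}
\end{theorem}

Under Assumption \ref{ass:noise}, a free lunch therefore exists almost surely if
$K<M$. For $K=\infty$ it exists outside an event of probability at most
$\exp(-(\frac{2\pi}3-o(1))M^{3/2})$, provided $\log(BN)=o(\sqrt M)$.

\begin{theorem}[The hardest prompts must tie]\label{thm:ties}
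Suppose Assumption \ref{ass:bal} or Assumption \ref{ass:excl} holds. Fix
$t\in(0,\pi)$ and $\delta>0$. Let $p_\star=\min_xp_x$, and let $n(t)$ count the
prompts with
\[
0<\frac{p_x-p_\star}{1-p_\star}<e^{-t\sqrt M}.
\]
Conditionally on $\NL_\infty$, with probability tending to one,
$n(t)/M\ge(1-t/\pi)^2-\delta$. If $N=M$, then also
$n(t)/M\le(1-t/\pi)^2+\delta$.
\end{theorem}

\begin{proposition}[Size of the gain]\label{prop:size}
Under Assumption \ref{ass:excl} there is a constant $c>0$ such that, with
probability $1-e^{-\Omega(M)}$, some policy has success rates equal to a
permutation of the base rates times a common factor of at least $1+c$.
\end{proposition}

\paragraph{What is new, and why it matters.}
Liu's theorem decides whether some prompt must lose. Theorem \ref{thm:main}
measures how often the reported curve must lose. On the same specialized
instances, the first event is certain and the second is rarer than any fixed
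power of $1/M!$. In these models a crossover is thus almost always avoidable by
another policy over the same strategies. Theorem \ref{thm:upper} shows that this
conclusion does not depend on the symmetry of our examples.

\section{The odds of a price}

This section explains the argument. Complete proofs are in the appendix.

\subsection{From policies to a volume}

Suppose the hardest prompt $\star$ is unique, as it is almost surely in all our
models. Define
\begin{equation}\label{eq:coords}
\xi_x=(q_{xj}-q_{xM})_{j\le d}\in[-1,1]^d,\qquad
\zeta_x=\frac{1-p_x}{1-p_\star}\in[0,1)\quad(x\ne\star).
\end{equation}
Let $\Xi$ be the $d\times(N-1)$ matrix with columns $\xi_x$, $x\ne\star$. In the
coordinates $(w_1,\dots,w_d)$ on the simplex,
\begin{equation}\label{eq:grad}
\nabla\Pass_k(w)=\frac kN(1-p_\star)^{k-1}\big(\xi_\star+\Xi\gamma_k(\zeta)\big).
\end{equation}
The standard first-order test for Pareto optimality \cite{miettinen} takes the
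following form.

\begin{lemma}\label{lem:test}
$\NL_K$ implies $-\xi_\star\in\Xi Y_K(\zeta)$. If $-\xi_\star$ lies in the interior
of $\Xi Y_K(\zeta)$ in $\R^d$, then $\Lock_K$ holds.
\end{lemma}

\paragraph{Argument for Theorem \ref{thm:upper}.}
Given $p_\star$ and the other rows, the vector $-\xi_\star$ must land in a fixed
convex body. The Cauchy--Binet formula bounds the volume of that body by the
volumes of the $d$-dimensional coordinate projections of $Y_K(\zeta)$. The
average of each is at most a controlled multiple of $V(M,K)$. The pattern of
specialization enters only through a factor that is negligible on the scale
$M^{3/2}$.

\subsection{From the volume to the rate}

\paragraph{Argument for Theorem \ref{thm:volume}.}
Liu bounds the number of crossovers using total positivity of the pass@$k$
kernel. The same property makes $Y_K(\zeta)$ a cyclic polytope, which has an
explicit triangulation. The simplex with budgets $\kk$ has mean volume $W(\kk)$.
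In the variables $u_j=\log k_j$, the main terms of $-\log W$ are
\[
\sum_{i<j}\varphi(u_i-u_j)+\sum_ju_j,\qquad \varphi(u)=-\log\tanh(|u|/2).
\]
Spreading the budgets over a logarithmic range $L$ makes the first sum of order
$M^2/L$ and the second of order $ML$. They balance at $L\asymp\sqrt M$. Since
$\int_\R\varphi=\pi^2/2$, the constant comes from minimizing
\begin{equation}\label{eq:energy}
\En(\rho)=\frac{\pi^2}{4}\int\rho(u)^2\,\mathrm du+\int u\,\rho(u)\,\mathrm du
\end{equation}
over densities of mass $M$. Without a cap the minimizer is
$\frac2{\pi^2}(\pi\sqrt M-u)_+$. The same functional governs the logarithms of the
gaps between prompts, which gives Theorem \ref{thm:ties}.

\paragraph{Verification.}
Small cases can be checked by hand. For $M=2$ we have $Y_K=[\zeta^{K-1},1]$, of
mean length $1-1/K=W(\{1,K\})$. For $M=K=3$ the triangle has area
$\frac12(1-\zeta_1)(1-\zeta_2)|\zeta_1-\zeta_2|$, with mean
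$\frac1{30}=W(\{1,2,3\})$.

\section{One volume, two problems}

Take $M$ uniform points in the unit square. They lie on an increasing curve with
probability $1/M!$. They are in convex position with probability
$\big(\binom{2M-2}{M-1}/M!\big)^2$, by Valtr's theorem \cite{valtr}. Both
probabilities are $e^{-\Theta(M\log M)}$. Theorem \ref{thm:volume}(c) treats the
case where derivatives of all orders are constrained, and there the scale becomes
$M^{3/2}$. For three points the probability is
\[
\frac{V(3,\infty)}3=\frac13\sum_{a\ge2}\frac{2(a-1)}{(a+1)(a+2)(2a+1)}
=1-\frac43\log2\approx0.076 .
\]
The link with RLVR is direct when $Q$ is diagonal. Up to a boundary case, Lemma
\ref{lem:test} then says that there is no free lunch exactly when the points
$(1-p_j,\,1/q_j)$ lie on such a graph.

\section{Scope}

The results concern the shared-strategy model, and we report no experiments.
They assert that a better policy exists. They do not assert that the exponential
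tilt finds it, so they are compatible with the forced crossover of
\cite[Theorem 3(c)]{liu}. We bound the size of the gain only in the exclusive
model. Under Assumptions \ref{ass:noise} and \ref{ass:bal} the base policy is
chosen before the noise, which excludes a policy already optimized on the
realized $Q$. Finally, when $K$ is polynomial in $M$, Theorems \ref{thm:upper} and
\ref{thm:volume} still give an upper bound, but we do not prove a matching lower
bound for the policy models.

\section{Related work}

\paragraph{The pass@$k$ trade-off.}
The model and the per-prompt theorem are due to Liu \cite{liu}, following the
observations of Yue et al.\ \cite{yue}. Barakat et al.\ \cite{barakat}
characterize conflict between the gradients of two pass@$k$ objectives. Tajwar et
al.\ \cite{maxrl} train on a positive combination of these objectives and report
gains across budgets. We study the probability that all the gradients admit a
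common ascent direction.

\paragraph{Random convex hulls.}
Wendel's formula \cite{wendel} gives the probability that independent symmetric
vectors lie in a half-space, and so answers the per-prompt question for symmetric
noise. The gradients \eqref{eq:grad} are strongly dependent, and the formula does
not apply to them.

\paragraph{Moment spaces.}
Karlin and Shapley \cite{ks} computed the volume of the classical moment space
through principal representations. Our paired triangulation is the discrete form
of that idea. Gao, Li and Wellner \cite{glw} estimate the metric entropy of
completely monotone functions, another measure of how thin such sets are. In our
problem the nodes $\zeta$ are random, and averaging over them produces the
exponent $3/2$.

\paragraph{Mathematical tools.}
We use Descartes' rule for exponential sums \cite{jameson}, Gale's evenness
condition \cite{gale}, an integral of de Bruijn \cite{debruijn}, the formula for
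the sum of all Schur functions \cite{macdonald}, and P\'olya's device of writing a
convex kernel as a mixture of triangles. The balance that gives the scale
$\sqrt M$ is familiar from rational approximation near a singularity
\cite{newman}. The linear density in Theorem \ref{thm:ties} is the tapered
exponential clustering described there by Trefethen, Nakatsukasa and Weideman
\cite{tnw}. We are not aware of an earlier version of Theorems
\ref{thm:main}--\ref{thm:ties}.

\section{Concurrent work}

\paragraph{Inference for crossovers.}
Yang \cite{yang} tests from sampled generations whether one given policy
dominates another, and bounds the number of sign changes between their curves.
Our events quantify over all policies.

\paragraph{Absorption probabilities.}
Kabluchko \cite{kab1,kab2} studies the probability that the convex hull of an
Ornstein--Uhlenbeck or Brownian path contains a given point. By Lemma
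\ref{lem:test}, Theorem \ref{thm:main} is also an absorption estimate. Here the
path is a sum of exponentials with random rates, and atypical rates determine the
answer.

\appendix
\section*{Appendix: proofs}

For $\zeta\in[0,1]^d$ and a set $\kk$ of $M$ budgets, write
$T_\kk(\zeta)=\operatorname{conv}\{\gamma_k(\zeta):k\in\kk\}\subseteq[0,1]^d$. Note
that $\gamma_1=\one$.

\section{Proof of Lemma \ref{lem:test}}

Suppose $-\xi_\star$ lies outside the compact convex set $\Xi Y_K(\zeta)$. Then
there are $h\in\R^d$ and $c>0$ with
$\inner{\xi_\star+\Xi\gamma_k(\zeta)}{h}\ge c$ for all $k\le K$. Move the policy a
short distance in direction $h$. The vector $\zeta$ moves continuously within a
compact subset of $[0,1)^{N-1}$, on which the maps $\gamma_k$ are equicontinuous.
So on a short enough segment all these inner products stay above $c/2$. By
\eqref{eq:grad}, every $\Pass_k$ with $k\le K$ strictly increases, and $\NL_K$
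fails.

Now suppose $0$ is interior to $\xi_\star+\Xi Y_K(\zeta)$. Let
$\Pass_k(w')\ge\Pass_k(w)$ for all $k\le K$, and put $h=(w'_j-w_j)_{j\le d}$. Each
$\Pass_k$ is concave, so $\inner{\xi_\star+\Xi\gamma_k}{h}\ge0$ for all $k\le K$.
The linear form $\inner\cdot h$ is then nonnegative on a neighborhood of $0$.
Hence $h=0$ and $w'=w$. $\square$

\section{Proof of Theorem \ref{thm:volume} (the volume)}

\paragraph{(a) Exact formula.}
We use de Bruijn's integral \cite{debruijn}, evaluated by Schur's Pfaffian
identity: for $0<k_1<\dots<k_M$,
\[
\int_{0<z_1<\dots<z_M<1}\det\big(z_i^{k_j-1}\big)\,\mathrm dz
=\frac1{k_1\cdots k_M}\prod_{i<j}\frac{k_j-k_i}{k_j+k_i}.
\]
The integrand is a positive generalized Vandermonde determinant. Substitute
$z_i=z_M\zeta_i$ for $i\le d$. The determinant becomes
$z_M^{\sum k_j-M}\,d!\vol T_\kk(\zeta)$ and the Jacobian is $z_M^d$. Integrating
out $z_M$ gives a factor $1/\sum k_j$, and the factor $d!$ removes the ordering of
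$\zeta$. Therefore
\begin{equation}\label{eq:simplex}
\int_{[0,1]^d}\vol T_\kk(\zeta)\,\mathrm d\zeta=W(\kk).
\end{equation}

If $K<M$, both sides of the formula in (a) vanish. Let $M\le K<\infty$, and let
the $\zeta_i\in(0,1)$ be distinct. A nonzero function
$F(t)=b_0+\sum_ib_i\zeta_i^{t-1}$ has at most $d$ real zeros, counted with
multiplicity \cite{jameson}. So no hyperplane contains more than $d$ of the
points $\gamma_k$. If a hyperplane contains those indexed by a $d$-set $S$, its
function $F$ changes sign exactly at the members of $S$. Thus $S$ spans a facet
of $Y_K$ if and only if an even number of its members lies between any two
non-members in $\{1,\dots,K\}$.

If $1\notin S$, this says that every maximal run of consecutive members has even
length, except possibly a run ending at $K$. Equivalently,
$S\cup\{1\}\in\mathcal G(M,K)$. The pyramids with apex $\gamma_1$ over these facets
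triangulate $Y_K$, so \eqref{eq:simplex} gives the formula. The case $K=\infty$
follows by monotone convergence, since the boundary of a convex set is null.
$\square$

\medskip
Part (b) needs two lemmas on the functional \eqref{eq:energy}.

\begin{lemma}\label{lem:var}
Let $m>0$, $0<L\le\infty$ and $\Lambda=\min(L,\pi\sqrt m)$. Put
$\rho^*(u)=m/\Lambda+(\Lambda-2u)/\pi^2$ on $[0,\Lambda]$, and $\rho^*=0$ elsewhere.
Then $\En(\rho^*)=I(m,L)$, and every bounded $\rho\ge0$ of mass $m$ on $[0,L]$
satisfies
\[
\En(\rho)\ge I(m,L)+\frac{\pi^2}4\int(\rho-\rho^*)^2 .
\]
Moreover $I$ is nonincreasing in $L$, and
\begin{equation}\label{eq:scale}
I(am,bL)\ge(a^2/b)\,I(m,L)\qquad(0<a\le1\le b).
\end{equation}
\end{lemma}

\begin{proof}
The function $\rho^*$ is nonnegative and has mass $m$. Direct integration gives
\[
\int(\rho^*)^2=\frac{m^2}\Lambda+\frac{\Lambda^3}{3\pi^4},\qquad
\int u\rho^*=\frac{m\Lambda}2-\frac{\Lambda^3}{6\pi^2},
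\]
so $\En(\rho^*)=I(m,L)$. Let $\lambda=\pi^2m/(2\Lambda)+\Lambda/2$ and
$g(u)=\frac{\pi^2}2\rho^*(u)+u-\lambda$. Then $g=0$ on $[0,\Lambda]$. If
$\Lambda<L$, then $\lambda=\Lambda$, so $g\ge0$ beyond $\Lambda$. Since the masses
agree,
\[
\En(\rho)-\En(\rho^*)=\frac{\pi^2}4\int(\rho-\rho^*)^2+\int g\rho,
\]
and the last term is nonnegative. Thus $I$ is the minimum of $\En$, which implies
monotonicity in $L$. If $\rho$ has mass $am$ on $[0,bL]$, then $(b/a)\rho(bu)$ has
mass $m$ on $[0,L]$ and energy at most $(b/a^2)\En(\rho)$. This proves
\eqref{eq:scale}.
\end{proof}

On $(0,\infty)$ we have $\varphi(u)=2\sum_{n\text{ odd}}e^{-nu}/n$. So $\varphi$ is
decreasing, $\int_0^\infty\varphi=\pi^2/4$, and $\varphi''=\cosh u/\sinh^2u>0$.
Consequently
\[
\varphi(u)=\int_0^\infty(\ell-|u|)_+\,\varphi''(\ell)\,\mathrm d\ell,\qquad
\int_0^\infty\ell^2\varphi''(\ell)\,\mathrm d\ell=\frac{\pi^2}2 .
\]
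For $0<\varepsilon<1$, define $\varphi_\varepsilon$ by restricting the first
integral to $[\varepsilon,1/\varepsilon]$, and put
\[
c_\varepsilon=\varphi_\varepsilon(0),\qquad
\theta=\frac2{\pi^2}\int_\varepsilon^{1/\varepsilon}\ell^2\varphi''(\ell)\,\mathrm d\ell,\qquad
c_0=\frac1{\pi^2}\int_0^\infty\ell^3\varphi''(\ell)\,\mathrm d\ell .
\]
Then $0\le\varphi_\varepsilon\le\min(\varphi,c_\varepsilon)$. As $\varepsilon\to0$,
we have $c_\varepsilon=O(\log(1/\varepsilon))$ and $1-\theta\asymp\varepsilon$.

\begin{lemma}\label{lem:smooth}
For $u_1,\dots,u_m\ge0$ there is a sum $\rho$ of $m$ bounded probability densities,
the $i$th supported on $[u_i,u_i+1/\varepsilon]$, such that
\[
\sum_{i<j}\varphi_\varepsilon(u_i-u_j)+\theta\sum_iu_i
\ \ge\ \theta\,\En(\rho)-m(c_\varepsilon+c_0).
\]
\end{lemma}

\begin{proof}
Let $\rho_\ell=\ell^{-1}\sum_i1_{[u_i,u_i+\ell]}$, so that
$\sum_{i,j}(\ell-|u_i-u_j|)_+=\ell^2\int\rho_\ell^2$. Let $\rho$ be the average of
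$\rho_\ell$ under the probability measure proportional to
$\ell^2\varphi''(\ell)\,\mathrm d\ell$ on $[\varepsilon,1/\varepsilon]$. By Jensen's
inequality,
\[
2\sum_{i<j}\varphi_\varepsilon(u_i-u_j)+mc_\varepsilon\ge\theta\,\frac{\pi^2}2\int\rho^2 .
\]
Also $\int u\rho_\ell=\sum u_i+m\ell/2$, so
$\theta\int u\rho\le\theta\sum u_i+mc_0$. The two inequalities give the claim.
\end{proof}

\paragraph{(b) Upper bound.}
Let $K\ge M$ be finite, $L=\log(K/M)$, and $1/M\le\varepsilon\le1/2$. Take
$\kk\in\mathcal G(M,K)$, with adjacent pairs $\{a_i,a_i+1\}$. In \eqref{eq:W} we have
\[
\frac{k_j-k_i}{k_j+k_i}=e^{-\varphi(\log k_j-\log k_i)},\qquad
\frac{\sum k_j}{\prod k_j}\le M\prod_{j<M}k_j^{-1}
\le M\prod_{j<M}k_j^{-\theta}\prod_ia_i^{-(1-\theta)} .
\]
For the pair $\{a_i,a_i+1\}$, bound the factor $e^{-\varphi}=1/(2a_i+1)$ by
$a_i^{-1}e^{c_\varepsilon-\varphi_\varepsilon}$. Bound every other factor
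$e^{-\varphi}$ by $e^{-\varphi_\varepsilon}$. This gives
\[
W(\kk)\le Me^{Mc_\varepsilon}\prod_ia_i^{-(2-\theta)}\,
\exp\Big(-\sum_{i<j}\varphi_\varepsilon(\log k_j-\log k_i)-\theta\sum_{j<M}\log k_j\Big).
\]
All terms of the two sums are nonnegative, so we may keep only the
$m=M-\lceil\varepsilon M\rceil$ indices with $\varepsilon M\le j<M$. Since
$k_j\ge j$, the numbers $u_j=\log(k_j/(\varepsilon M))$ lie in
$[0,L+1/\varepsilon]$, and $u_j\le\log k_j$. Apply Lemmas \ref{lem:smooth} and
\ref{lem:var}. Then sum over the $a_i$, using
$\sum_{a\ge1}a^{-(2-\theta)}\le2/(1-\theta)$. The result is
\begin{equation}\label{eq:Vup}
\log V(M,K)\le-\theta\,I(m,L+2/\varepsilon)
+M\Big(1+2c_\varepsilon+c_0+\log\frac2{1-\theta}\Big).
\end{equation}
Letting $K\to\infty$ extends this to $K=L=\infty$.

Fix $\varepsilon$ and let $M,L\to\infty$. The last term is $O(M)$, while
$I(M,L)\ge\frac{2\pi}3M^{3/2}$. By \eqref{eq:scale}, the right side of
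\eqref{eq:Vup} is at most $-(\theta(1-\varepsilon)^2-o(1))I(M,L)$. Now let
$\varepsilon\to0$. For $K=\infty$, the choice $\varepsilon=1/M$ gives the sharper
bound $-\frac{2\pi}3M^{3/2}+O(M\log M)$.

\paragraph{(b) Lower bound.}
Take $\rho^*$ and $\Lambda$ from Lemma \ref{lem:var}, with $m=M$ and
$L=\log(K/M)$. Then $\Lambda\to\infty$. The density $\rho^*$ is decreasing on
$[0,\Lambda]$, and $\rho^*(0)\le2M/\Lambda$. Define $u_j$ by
$\int_0^{u_j}\rho^*=j-1$, and put $k_j=\lfloor Me^{u_j}\rfloor\le K$ for
$1\le j\le M$. For $i<j$,
\[
u_j-u_i\ge\frac{j-i}{\rho^*(u_i)}\ge\frac\Lambda{2M}.
\]
Rounding lowers each logarithm by at most $2/M$. Hence
\[
\log k_j-\log k_i\ge(j-i)s_i,\qquad s_i=\frac{1-4/\Lambda}{\rho^*(u_i)} .
\]
In particular the $k_j$ are distinct once $\Lambda>4$. Since $\varphi$ decreases,
\[
\sum_{j>i}\varphi(\log k_j-\log k_i)\le\sum_{n\ge1}\varphi(ns_i)\le\frac{\pi^2}{4s_i}.
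\]
The points $u_1,\dots,u_M,\Lambda$ cut $\rho^*$ into pieces of unit mass. Therefore
$\sum_i\rho^*(u_i)\le\rho^*(0)+\int(\rho^*)^2$ and $\sum_iu_i\le\int u\rho^*$.
Together these estimates give
\begin{equation}\label{eq:Wlow}
-\log W(\kk)\le M\log M+\frac{I(M,L)+\pi^2M/(2\Lambda)}{1-4/\Lambda}.
\end{equation}
The right side is $(1+o(1))I(M,L)$. For $K=\infty$ it is
$\frac{2\pi}3M^{3/2}+O(M\log M)$. Finally, $V(M,K)\ge W(\kk)$ by
\eqref{eq:simplex}. $\square$

\paragraph{(c) Random points.}
Call the points $(z_i,y_i)$, and let $\star$ index the largest $z_i$. The ratios
$\zeta_i=z_i/z_\star$, $i\ne\star$, are independent and uniform on $[0,1]$. For
finite $K$, the required polynomial exists if and only if
$(y_i)_{i\ne\star}\in y_\star Y_K(\zeta)$. This set lies in $[0,1]^d$, so the
probability is $V(M,K)\int_0^1y_\star^d\,\mathrm dy_\star=V(M,K)/M$. The event for
$K=\infty$ is the increasing union of these events. $\square$

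\section{Proof of Theorem \ref{thm:upper} (a bound for every instance)}

The $p_x$ are independent. Some $w_j$ is at least $1/M$, so each $p_x$ has density
at most $BM$. In particular the hardest prompt is almost surely unique. The
linear map $q_x\mapsto(p_x,\xi_x)$ preserves volume, because its inverse is
\begin{equation}\label{eq:inverse}
q_{xM}=p_x-\sum_{j\le d}w_j\xi_{xj},\qquad q_{xj}=q_{xM}+\xi_{xj}.
\end{equation}
Fix a prompt $\star$ and integrate over its row, whose density is at most $B^M$.
By Lemma \ref{lem:test},
\begin{equation}\label{eq:row}
\Prob(\NL_K,\ \star\text{ hardest})\le
B^M\int_0^1\E\Big[1\{p_x>p_\star\ \forall x\ne\star\}\,\vol\big(\Xi Y_K(\zeta)\big)\Big]\mathrm dp_\star,
\end{equation}
where the expectation is over the other rows.

Suppose the volume is positive. Choose $y_0,\dots,y_d\in Y_K(\zeta)$ to maximize
$|\det(\Xi A)|$, where $A$ has columns $y_j-y_0$. By Cramer's rule and maximality,
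$\Xi Y_K(\zeta)\subseteq\Xi y_0+\Xi A[-1,1]^d$. For a set $S$ of $d$ prompts other
than $\star$, the corresponding minors satisfy $|\det\Xi_S|\le d!$ and
$|\det A_S|\le d!\vol Y_K(\zeta_S)$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\vol\big(\Xi Y_K(\zeta)\big)\le2^d(d!)^2\sum_S\vol Y_K(\zeta_S).
\end{equation}
For fixed $p_\star$, the vector $\zeta_S$ has density at most $(BM)^d$, and the
indicator confines it to $[0,1]^d$. There are at most $N^d/d!$ sets $S$ and $N$
choices of $\star$. Hence
\[
\Prob(\NL_K)\le N^MB^M2^d\,d!\,(BM)^d\,V(M,K)\le(2B^2M^2N)^M\,V(M,K).\qquad\square
\]

\section{Proof of Theorem \ref{thm:main} (the probability of no free lunch)}

Write $R$ for any quantity equal to $\frac{2\pi}3M^{3/2}+O(N\log M)$ in case (a),
or to $(1+o(1))I(M,\log K)$ in case (b). Since $N\log M=o(M^{3/2})$, factors
$M^{O(N)}$ can be absorbed into $e^{-R}$ in both cases. By monotonicity of $I$ and
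\eqref{eq:scale}, dividing $K$ by $M^{O(1)}$ does not change the form of $R$. In
particular $V(M,K)=e^{-R}$. As $\Lock_K\subseteq\NL_K$, it suffices to prove
$\Prob(\NL_K)\le e^{-R}$ and $\Prob(\Lock_K)\ge e^{-R}$.

We first show that confining the success rates to a short interval costs little.

\begin{lemma}\label{lem:window}
Let $M^{-O(1)}\le\eta<1$. There is a set $\kk'$ of $M$ budgets, all at most $K$,
such that uniformly in $0\le p_\star\le1-\eta$,
\[
\int_{(p_\star,\,p_\star+\eta]^d}\vol T_{\kk'}(\zeta)\,\mathrm dp\ge e^{-R},
\qquad\zeta_i=\frac{1-p_i}{1-p_\star}.
\]
\end{lemma}

\begin{proof}
Let $n=\lceil M^2/\eta\rceil$. Take $\kk$ from \eqref{eq:Wlow} with cap
$\lfloor K/n\rfloor$, so that $W(\kk)\ge e^{-R}$. Put $k'_j=1+n(k_j-1)$ and
$\zeta'_i=\zeta_i^n$. Then $T_{\kk'}(\zeta)=T_\kk(\zeta')$. Each $\zeta'_i$ ranges
over a set containing $[e^{-M^2},1)$, and
$|\mathrm dp_i/\mathrm d\zeta_i'|\ge\eta/n$. All volumes are at most $1$, so by
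\eqref{eq:simplex} the integral is at least
$(\eta/n)^d\big(W(\kk)-de^{-M^2}\big)$. Since $R=o(M^2)$, the subtracted term is at
most $W(\kk)/2$ for large $M$.
\end{proof}

\paragraph{Balanced noise.}
The upper bound is Theorem \ref{thm:upper} with $B=1/(2\sigma)$. We prove the lower
bound in three steps.

\emph{Step 1: a large section of the cube.} Fix a prompt $\star$, and describe $Q$
by the coordinates $(p,\Xi,s)$, where $s=\xi_\star+\Xi\one$. By
\eqref{eq:inverse}, this linear change preserves volume. The matrix $Q$ has
constant density $\kappa=(2\sigma)^{-NM}$ on a cube. By the balance conditions,
the center of the cube has coordinates $(\bar p\one,\bar\Xi,0)$.

Let $\Omega$ be the set of $\Xi$ for which $(\bar p\one,\Xi,0)$ lies in the cube.
Then $\kappa\vol\Omega$ is the density of $(p,s)$ at $(\bar p\one,0)$. By Brunn's
theorem, the central section of a symmetric convex body is the largest among its
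parallel sections. Since $(p,s)\in[0,1]^N\times[-N,N]^d$, it follows that
$\kappa\vol\Omega\ge(2N)^{-d}$. Shrink $\Omega$ about $\bar\Xi$ by the factor
$1-1/(NM)$ to obtain $\Omega'$. Its dimension is less than $NM$, so
\[
\kappa\vol\Omega'\ge e^{-1}(2N)^{-d}.
\]
In the matrices corresponding to $\Omega'$, every entry is at least $\sigma/(NM)$
from the ends of its interval.

\emph{Step 2: locked instances near the section.} Put $\eta=\sigma/(4N^2M)$ and
\begin{equation}\label{eq:P}
\mathcal P=\{p:\ \bar p-\eta\le p_\star\le\bar p,\quad
p_\star<p_x\le p_\star+\eta\ \text{ for }x\ne\star\}.
\end{equation}
Let $J=[\,\mathrm{Id}_d\ \ 0\,]$ be of size $d\times(N-1)$, and write
$\Xi_t=\Xi+tJ$. Take $p\in\mathcal P$, $\Xi\in\Omega'$, $t\in[0,\eta]$, and $s$ in
the interior of $\eta\,\Xi_t(\one-Y_K(\zeta))$. Then $\|s\|_\infty\le N\eta$.

Pass from $(\bar p\one,\Xi,0)$ to $(p,\Xi_t,s)$. Each coordinate of each $\xi_x$
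moves by at most $(N+1)\eta$. By \eqref{eq:inverse}, each entry of $Q$ moves by at
most $(2N+3)\eta\le\sigma/(NM)$. So the new matrix lies in the cube.

The convex set $\one-Y_K$ contains $0$, so $s$ is also interior to
$\Xi_t(\one-Y_K)$. Thus $-\xi_\star=\Xi_t\one-s$ is interior to $\Xi_tY_K$, and
$\Lock_K$ holds by Lemma \ref{lem:test}. For every $t\in[0,\eta]$ we obtain
\begin{equation}\label{eq:lock}
\Prob(\Lock_K)\ge\kappa\,\eta^d\int_{\mathcal P}\int_{\Omega'}
\vol\big(\Xi_tY_K(\zeta)\big)\,\mathrm d\Xi\,\mathrm dp .
\end{equation}

\emph{Step 3: averaging over $t$.} Take $\kk'$ from Lemma \ref{lem:window}. Let $A$
have columns $\gamma_{k'_j}(\zeta)-\gamma_{k'_1}(\zeta)$ for $2\le j\le M$, and let
$S$ index its first $d$ rows. Then
\[
\vol(\Xi_tY_K)\ge\frac{|\det(\Xi A+tA_S)|}{d!}.
\]
The coefficient of $t^d$ in this determinant is $\det A_S$, and
$|\det A_S|=d!\vol T_{\kk'}(\zeta_S)$. For every complex $z$, the mean of
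$\log|t-z|$ over $[0,\eta]$ is at least $\log(\eta/(2e))$, its value at
$z=\eta/2$. Factoring the polynomial and applying Jensen's inequality gives
\[
\frac1\eta\int_0^\eta\vol(\Xi_tY_K)\,\mathrm dt
\ge\Big(\frac\eta{2e}\Big)^d\vol T_{\kk'}(\zeta_S).
\]
Average \eqref{eq:lock} over $t$, and integrate over $p_S$ by Lemma
\ref{lem:window}. The lemma applies because $p_\star\le\bar p\le1-\sigma$. Each of
the other $N-d$ coordinates of $p$ contributes a factor $\eta$. Therefore
\[
\Prob(\Lock_K)\ge e^{-1}(2N)^{-d}\,\eta^N\Big(\frac\eta{2e}\Big)^de^{-R},
\]
and the prefactor is $M^{-O(N)}$.

\paragraph{Exclusive specialization.}
Fix $\star$, and put $y_j=q_\star/q_j$ for $j\ne\star$. Here $\Xi$ is invertible and
$-\xi_\star=\Xi y$. So when $\star$ is the hardest prompt, $\NL_K$ implies
$y\in Y_K(\zeta)$, and $\Lock_K$ holds if $y$ is interior to $Y_K(\zeta)$.

The ratios $r_j=v_j/v_\star$ determine $w$. Their density is
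$\int_1^2v^d\prod_j1\{vr_j\in[1,2]\}\,\mathrm dv$. It is at most $2^d$ everywhere,
and at least $\frac12$ on $[0.9,1.1]^d$. Given $w$, the vector $p$ is uniform on
$\prod_j[w_j/2,w_j]$, with density between $1$ and $(4M)^M$. Finally,
$r_j=y_jp_j/p_\star$, and $1\le p_j/p_\star\le4$ when $\star$ is hardest. On that
event, $(p,y)$ therefore has density at most $(32M)^M$. Integrating over $y$ and
using $|\mathrm dp_j/\mathrm d\zeta_j|\le1$ gives
\begin{equation}\label{eq:exclup}
\Prob(\NL_K)\le M(32M)^M\int_{[0,1]^d}\vol Y_K(\zeta)\,\mathrm d\zeta=e^{-R}.
\end{equation}

For the lower bound, use \eqref{eq:P} with $\bar p=3/(4M)$ and $\eta=1/(1000M)$.
Let $p\in\mathcal P$ and $y\in[1-\eta,1]^d$. Then $r_j\in[0.999,1.002]$, so
$Mw_j\in[0.99,1.01]$ and $q_j=p_j/w_j\in[0.7,0.8]$. Hence the density of $(p,y)$ is
at least $\frac12$ on this region. The set $\one-\eta(\one-Y_K)$ lies in
$Y_K\cap[1-\eta,1]^d$ and has volume $\eta^d\vol Y_K$. By Lemma \ref{lem:window},
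$\Prob(\Lock_K)\ge\frac12\eta^{M}e^{-R}$. $\square$

\section{Proof of Theorem \ref{thm:ties} and Proposition \ref{prop:size}}

\paragraph{Theorem \ref{thm:ties} (ties).}
Let $\zeta\in[0,1)^d$ and $b_l=((1-\zeta_i)\zeta_i^l)_i$. Then
$\gamma_k=\sum_{l\ge k-1}b_l$, so $Y_\infty(\zeta)$ lies in the Minkowski sum of the
segments $[0,b_l]$, $l\ge0$. The volume of that sum is
\[
\sum_{l_1<\dots<l_d}|\det(b_{l_1},\dots,b_{l_d})|
=\prod_i(1-\zeta_i)\prod_{i<j}|\zeta_i-\zeta_j|\sum_\lambda s_\lambda(\zeta),
\]
where $s_\lambda$ runs over the Schur polynomials in $d$ variables. By
\cite[I.5, Example 4]{macdonald},
$\sum_\lambda s_\lambda(\zeta)=\prod_i(1-\zeta_i)^{-1}\prod_{i<j}(1-\zeta_i\zeta_j)^{-1}$.
Writing $\zeta_i=\tanh(u_i/2)$, we get
\begin{equation}\label{eq:zonoid}
\vol Y_\infty(\zeta)\le\prod_{i<j}\frac{|\zeta_i-\zeta_j|}{1-\zeta_i\zeta_j}
=e^{-\sum_{i<j}\varphi(u_i-u_j)},\qquad
\frac{\mathrm d\zeta_i}{\mathrm du_i}\le2e^{-u_i}.
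\end{equation}

The condition $1-\zeta_i<e^{-t\sqrt M}$ reads $u_i>a$, where $a=t\sqrt M+O(1)$. Let
$\mathcal B\subseteq[0,1)^d$ be the set on which $\#\{i:u_i>a\}$ differs from
$M(1-t/\pi)^2$ by more than $\delta M$. Fix $\varepsilon$. For $\zeta\in\mathcal B$,
take $\rho$ from Lemma \ref{lem:smooth}, and let
$\rho^*=\frac2{\pi^2}(\pi\sqrt d-u)_+$ be the minimizer for $m=d$, $L=\infty$. Then
\[
\int_0^a\rho\ \le\ \#\{i:u_i\le a\}\ \le\ \int_0^{a+1/\varepsilon}\rho .
\]
For both $a'=a$ and $a'=a+1/\varepsilon$, we have
$\int_0^{a'}\rho^*=d-M(1-t/\pi)^2+O(\sqrt M)$. So for large $M$, one of these two
values satisfies $|\int_0^{a'}(\rho-\rho^*)|\ge\delta M/2$, and $a'\le\pi\sqrt M$.
The Cauchy--Schwarz inequality and Lemma \ref{lem:var} give
\[
\En(\rho)\ge\frac{2\pi}3d^{3/2}+\frac{\pi\delta^2}{16}M^{3/2}.
\]
Apply Lemma \ref{lem:smooth} to \eqref{eq:zonoid}, and integrate the remaining
factor $\prod_i2e^{-(1-\theta)u_i}$. This yields
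\[
\int_{\mathcal B}\vol Y_\infty(\zeta)\,\mathrm d\zeta\le
\exp\Big(-\theta\Big(\frac{2\pi}3+\frac{\pi\delta^2}{16}\Big)M^{3/2}+O_\varepsilon(M)\Big).
\]
For small fixed $\varepsilon$ and large $M$, this is at most
$e^{-(2\pi/3+c)M^{3/2}}$ with $c>0$.

Let $\mathcal A$ be the event that $\zeta_S\in\mathcal B$ for every set $S$ of $d$
prompts other than the hardest. It depends only on $p$. We may therefore insert
its indicator into \eqref{eq:row} and \eqref{eq:CB}, or into \eqref{eq:exclup}.
This replaces $V(M,\infty)$ by the integral over $\mathcal B$, so
\[
\Prob(\NL_\infty\cap\mathcal A)\le M^{O(M)}e^{-(2\pi/3+c)M^{3/2}}.
\]
By Theorem \ref{thm:main}(a), $\Prob(\mathcal A\mid\NL_\infty)\to0$. Outside
$\mathcal A$, some $S$ has $\zeta_S\notin\mathcal B$, which gives the lower bound on
$n(t)$. If $N=M$ there is only one set $S$, and the upper bound follows as well.
$\square$

\paragraph{Proposition \ref{prop:size} (size of the gain).}
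Call $i$ underused if $q_i\ge0.9$ and $v_i\le1.1$. Call $j$ overused if
$q_j\in[0.7,0.75]$ and $v_j\ge1.9$. These events have probabilities $0.02$ and
$0.01$. By Hoeffding's inequality, with probability $1-e^{-\Omega(M)}$ we can form
at least $M/200$ disjoint pairs $(i,j)$ with $i$ underused and $j$ overused.

In each pair, replace $(v_i,v_j)$ by $(v_jq_j/q_i,\ v_iq_i/q_j)$. This exchanges the
products $v_iq_i$ and $v_jq_j$. It lowers the total weight by
\[
(v_jq_j-v_iq_i)\Big(\frac1{q_j}-\frac1{q_i}\Big)\ge0.23\cdot\frac29>\frac1{20}.
\]
The total weight was at most $2M$, so the exchanges together remove a fraction of
at least $1/8000$ of it. After normalization, the success rates are a permutation
of the base rates times a common factor of at least $1+1/8000$. $\square$

\end{document}
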